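# A short proof of the optimality of the discrepancy principle for untrained convolutional networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jahn and Jin proved that a wide two-layer convolutional generator, fitted to the noisy data of a linear inverse problem by gradient descent and stopped by the discrepancy principle, attains the minimax optimal convergence rate. We give a short, self-contained proof of their theorem. The outputs of the network satisfy an exact preconditioned Landweber recursion, and one induction in the signal space compares it with a recursion whose preconditioner is constant. No linearized network or reference Jacobian is needed, and only scalar concentration inequalities are used. The argument also lowers the required width.

## 1. Introduction

We study the recovery of a vector $x^\dagger\in\mathbb R^n$ from a noisy version $y^\epsilon\in\mathbb R^m$ of the data
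$$y=Ax^\dagger,\qquad \|y^\epsilon-y\|\le\epsilon .$$
The matrix $A\in\mathbb R^{m\times n}$ is ill-conditioned, the noise level $\epsilon>0$ is known, and $\|\cdot\|$ is the Euclidean or spectral norm. The deep image prior [14] regularizes this problem by writing the unknown as the output of an untrained convolutional network and stopping the fit early. Heckel and Soltanolkotabi [5] introduced the two-layer model
$$G(C)=\mathrm{ReLU}(UC)v,\qquad C\in\mathbb R^{n\times k}.$$
Here $U\in\mathbb R^{n\times n}$ is a fixed convolution matrix, and $\mathrm{ReLU}(t)=\max(t,0)$ acts entrywise. The vector $v\in\mathbb R^k$ has $\lfloor k/2\rfloor$ entries equal to $1/\sqrt k$, and its other entries equal $-1/\sqrt k$.

Starting from a matrix $C_0$ with independent $\mathcal N(0,\omega^2)$ entries, gradient descent on $\frac12\|AG(C)-y^\epsilon\|^2$ produces weights $C_\tau$, with the usual convention $\mathrm{ReLU}'(0)=0$. We write
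$$x_\tau:=G(C_\tau),\qquad r_\tau:=Ax_\tau-y^\epsilon .$$
For a parameter $L>1$, the discrepancy principle [9] selects the index
$$\tau_{\rm dp}:=\min\{\tau\ge0:\ \|r_\tau\|\le L\epsilon\}.$$

Jahn and Jin [7, Theorem 2.1] showed that $x_{\tau_{\rm dp}}$ is order optimal under a Hölder source condition, with high probability, if the network is wide enough. They develop a linearization theory for general nonlinear least-squares problems, construct a reference Jacobian, and compare first the residuals, then the weights and then the outputs of the two models. The error is expanded in two singular systems. Along the way they import six lemmas from [5, 12], including a matrix concentration bound and a perturbation bound for nonsymmetric matrix products. We know of no other proof. Related results concern different settings, such as recovery under restricted injectivity [2] and regression with smooth activations [11].

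In this work we compare only the outputs. Under the hypotheses of the theorem, the limiting linear iteration is nonexpansive in the signal space. The errors caused by the nonlinearity therefore simply add up, in the norm in which the theorem is stated. One estimate then controls both the reconstruction and the stopping rule, and the constructions listed above are no longer needed.

The individual tools are known. Following the outputs of a ReLU network while counting the activations that can change is the method of Du et al. [3]; see also Li and Liang [8]. Arora et al. [1] expand the output recursion around its infinite-width limit. The width bounds in [1, 3] involve the smallest eigenvalue of the limiting kernel, which we avoid by working on a finite time horizon, as in [7]. Our chord slopes are an entrywise form of the averaged Jacobian in [7, 12]. Lemma 3.2 is a form of Schur's bound for Hadamard products, which is used for a similar purpose in [5, 13]. The spectral estimates in Section 4 are the classical ones for the Landweber method [4, 10], and they also appear in [7]. Our contribution is to combine these tools into a direct proof.

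Section 2 states the theorem. Section 3 compares the network with a linear iteration, and Section 4 deduces the convergence rate. The appendix, which the proof does not use, deals with two misprints in the statement in [7].

## 2. Main result and discussions

Let $\mathcal J(C)$ be the Jacobian of $G$, and let $\Sigma:=\mathbb E[\mathcal J(C_0)\mathcal J(C_0)^\top]$. As in [7], the step size is $1$ and $\|A\|,\|U\|,\|\Sigma\|\le1$. For $\nu\ge0$ and $\rho>0$, the source set is
$$\mathcal X_{\nu,\rho}:=\{(A^\top A)^{\nu/2}z:\ \|z\|\le\rho\}.$$
Given $p,q>0$ and $0<\delta<\frac14$, we abbreviate
$$\zeta:=(L-1)\epsilon,\quad N:=\frac{\|y^\epsilon\|}{\zeta},\quad \Lambda:=\log\frac{2n}{\delta},\quad s:=\frac{q}{2(p+q)},\quad \mu:=s(1+\nu).$$

**Theorem 2.1.** *Suppose that $\Sigma$ and $A^\top A$ share an orthonormal eigenbasis $(w_i)_{i=1}^n$, and that their respective eigenvalues satisfy*
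$$b_\Sigma\, i^{-p}\le\sigma_i^2\le B_\Sigma\, i^{-p},\qquad b_A\, i^{-q}\le\alpha_i^2\le B_A\, i^{-q}\tag{2.1}$$
*with positive constants $b_\Sigma,B_\Sigma,b_A,B_A$. Let $x^\dagger\in\mathcal X_{\nu,\rho}$, and let $T$ be an integer with*
$$T\ge T_*:=\frac{\mu\,B_A^{(p+q)/q}}{e\,b_Ab_\Sigma}\Big(\frac{2\rho}{\zeta}\Big)^{1/\mu}.$$
*Choose the standard deviation of the initial weights and the width so that*
$$\omega=\frac{\zeta}{8\sqrt{8n\Lambda}},\qquad k\ge n\Lambda\,\min\big(2^{35}N^8T^{13},\ 2^{26}N^6T^6\big).\tag{2.2}$$
*Then, with probability at least $1-2\delta$, we have $\tau_{\rm dp}\le T$ and*
$$\|G(C_{\tau_{\rm dp}})-x^\dagger\|\le\tilde L\Big(\epsilon+\epsilon^{\frac{\nu}{1+\nu}}\rho^{\frac1{1+\nu}}\Big),$$
*where*
$$\tilde L:=(2L)^{\frac\nu{1+\nu}}+\Gamma\Big(\frac{2}{L-1}\Big)^{\frac1{1+\nu}}+L-1,\qquad \Gamma:=\bigg(\frac{\mu\,B_A^{(2q+p)/q}B_\Sigma}{e\,b_A^{(2q+p)/q}\,b_\Sigma}\bigg)^{s}.$$

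This contains [7, Theorem 2.1], read as explained in Remark 2.2. The width required there corresponds to the first entry of the minimum in (2.2), and the probability there is $1-4\delta$. The further hypotheses $\|y^\epsilon\|\ge\epsilon$, $T\ge4N$ and $\epsilon^3\le(L-1)/16$ of [7] are not needed. The probability bound holds for each $x^\dagger\in\mathcal X_{\nu,\rho}$, and hence for the supremum written in [7]. Since $A$ is injective by (2.1), $x^\dagger$ is the minimum norm solution.

**Remark 2.2.** At two places we read the statement in [7] according to its proof. First, the value of $\omega$ in (2.2) is printed there as the variance, but it is used as the standard deviation; see [7, Theorem 3.11]. Second, the printed constant has $4\rho$ where our $\tilde L$ has the numerator $2$, although it is declared independent of $\rho$. The computation in [7] gives $4$. Appendix A shows that both corrections are necessary.

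The proof has three steps.

- We write gradient descent as an exact recursion for $x_\tau$ (Section 3.1).
- We show that few activations can change, so that $x_\tau$ stays within $\zeta/2$ of a linear iteration (Sections 3.2 and 3.3).
- We check that the discrepancy principle tolerates a perturbation of this size (Section 4).

## 3. Preliminary estimates

Let $u_i$ denote the $i$th row of $U$, and let $c_{\tau,l}$ denote the $l$th column of $C_\tau$.

### 3.1. An exact recursion for the outputs

For $X\in\mathbb R^{n\times k}$, let $X^{(l)}$ be the diagonal matrix formed from the $l$th column of $X$. Define the bilinear map
$$K(X,Y):=\frac1k\sum_{l=1}^kX^{(l)}UU^\top Y^{(l)},\qquad\text{that is,}\qquad K(X,Y)_{ij}=(u_i,u_j)\,\frac1k\sum_{l=1}^kX_{il}Y_{jl}.\tag{3.1}$$
We apply it to two matrices with entries in $[0,1]$. The activation pattern $D_\tau$ has $(i,l)$ entry $1$ if $(u_i,c_{\tau,l})>0$, and $0$ otherwise. The $(i,l)$ entry of $S_\tau$ is the slope of the chord of ReLU between the points $(u_i,c_{\tau,l})$ and $(u_i,c_{\tau+1,l})$. If these points coincide, we set it equal to $(D_\tau)_{il}$.

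**Lemma 3.1.** *We have $\Sigma=\mathbb E\,K(D_0,D_0)$, and for all $\tau$ and $l$,*
$$\|c_{\tau+1,l}-c_{\tau,l}\|\le\frac{\|r_\tau\|}{\sqrt k},\qquad x_{\tau+1}=x_\tau-K(S_\tau,D_\tau)A^\top r_\tau .$$

*Proof.* The block of $\mathcal J(C_\tau)$ belonging to the $l$th column is $v_lD_\tau^{(l)}U$, and $v_l^2=1/k$. This gives the formula for $\Sigma$, as well as
$$c_{\tau+1,l}-c_{\tau,l}=-v_lU^\top D_\tau^{(l)}A^\top r_\tau .$$
The inequality follows by taking norms. The recursion follows by inserting this expression into $x_{\tau+1}-x_\tau=\sum_lv_lS_\tau^{(l)}U(c_{\tau+1,l}-c_{\tau,l})$. ∎

**Lemma 3.2.** *Let $\|X\|_{\rm row}^2:=\max_i\frac1k\sum_lX_{il}^2$. Then $\|K(X,Y)\|\le\|X\|_{\rm row}\|Y\|_{\rm row}$.*

*Proof.* For unit vectors $f,g$ we have $|(f,K(X,Y)g)|\le\frac1k\sum_l\|X^{(l)}f\|\,\|Y^{(l)}g\|$. Now apply the Cauchy–Schwarz inequality, noting that $\frac1k\sum_l\|X^{(l)}f\|^2=\sum_if_i^2\,\frac1k\sum_lX_{il}^2\le\|X\|_{\rm row}^2$. ∎

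### 3.2. The random initialization

Set
$$Q:=2NT,\qquad h:=\sqrt{n\Lambda/k}.$$
Call a pair $(i,l)$ *critical* if $|(u_i,c_{0,l})|\le\|u_i\|\,Q\zeta/\sqrt k$.

**Lemma 3.3.** *With probability at least $1-2\delta$, the following statements hold.*

(a) $\|x_0\|\le\zeta/8$.

(b) $\|K(D_0,D_0)-\Sigma\|\le h$.

(c) *For each $i$, the fraction of indices $l$ for which $(i,l)$ is critical is at most $(23Q+1)h$.*

*Proof.* For (a), let $\xi$ be the $i$th entry of $x_0$, and let $(c_l')$ be an independent copy of $(c_{0,l})$. The variables $v_l[\mathrm{ReLU}((u_i,c_{0,l}))-\mathrm{ReLU}((u_i,c_l'))]$ are independent and symmetric. They are dominated in modulus by $g_l:=v_l(u_i,c_{0,l}-c_l')$, which are centred Gaussians of variance at most $2\omega^2/k$. Jensen's inequality therefore gives
$$\mathbb E\,e^{t(\xi-\mathbb E\xi)}\le\prod_{l=1}^k\mathbb E\cosh(tg_l)\le e^{t^2\omega^2}\qquad(t\in\mathbb R).$$
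By Markov's inequality with $t=\pm\sqrt\Lambda/\omega$, the event $|\xi-\mathbb E\xi|>2\omega\sqrt\Lambda$ has probability at most $2e^{-\Lambda}=\delta/n$. Moreover $|\mathbb E\xi|\le\omega|\sum_lv_l|\le\omega$, and $2\sqrt\Lambda+1\le\sqrt{8\Lambda}$ because $\Lambda>2$. Hence $\|x_0\|\le\omega\sqrt{8n\Lambda}=\zeta/8$ with probability at least $1-\delta$.

For (b) and (c) we use Hoeffding's inequality [6]: an average of $k$ independent $\{0,1\}$-valued variables differs from its mean by more than $t$ with probability at most $2e^{-2kt^2}$. Apply it with $t=\sqrt{\Lambda/k}$ to the $n^2$ averages $\frac1k\sum_l(D_0)_{il}(D_0)_{jl}$ and to the $n$ fractions in (c). All of them lie within $\sqrt{\Lambda/k}$ of their means, except with probability at most $4n^2e^{-2\Lambda}=\delta^2$.

By (3.1), the matrix in (b) then has Frobenius norm at most $\|UU^\top\|_F\sqrt{\Lambda/k}\le h$. Finally, $\|u_i\|^2=2\Sigma_{ii}>0$, so $(u_i,c_{0,l})/\|u_i\|$ has law $\mathcal N(0,\omega^2)$, whose density is below $1/(2\omega)$. A given pair is thus critical with probability at most $Q\zeta/(\omega\sqrt k)=8\sqrt8\,Qh\le23Qh$. This proves (c). ∎

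### 3.3. Comparison with a linear iteration

Let $M:=I-\Sigma A^\top A$ and $\lambda_i:=\sigma_i^2\alpha_i^2\in(0,1]$. Then $Mw_i=(1-\lambda_i)w_i$, so $\|M\|\le1$. Define
$$\tilde x_0:=0,\qquad \tilde x_{\tau+1}:=\tilde x_\tau-\Sigma A^\top(A\tilde x_\tau-y^\epsilon)=M\tilde x_\tau+\Sigma A^\top y^\epsilon .$$
The residuals of this iteration satisfy
$$y^\epsilon-A\tilde x_\tau=(I-A\Sigma A^\top)^\tau y^\epsilon,\qquad\text{where }\|I-A\Sigma A^\top\|\le1.\tag{3.2}$$

**Proposition 3.4.** *Let $N\ge\frac12$ and $k\ge2^{26}n\Lambda N^6T^6$. On the event of Lemma 3.3,*
$$\|x_\tau-\tilde x_\tau\|\le\zeta/2\tag{3.3}$$
*for all $\tau\le T$.*

*Proof.* The hypotheses give $Q\ge1$ and $h\le2^{-10}Q^{-3}$. By Lemma 3.1,
$$x_{t+1}-\tilde x_{t+1}=M(x_t-\tilde x_t)+\big(\Sigma-K(S_t,D_t)\big)A^\top r_t.\tag{3.4}$$
We use induction. Let $\tau\le T$, and assume that (3.3) holds at all times $t<\tau$. At these times (3.2) yields $\|r_t\|\le\|y^\epsilon\|+\zeta/2\le2N\zeta$, and so
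$$\sum_{t<\tau}\|r_t\|\le Q\zeta.\tag{3.5}$$

By Lemma 3.1, every column of the weight matrix stays within $Q\zeta/\sqrt k$ of its initial value up to and including time $\tau$. If $(i,l)$ is not critical, then $(u_i,c_{t,l})$ keeps its strict sign during this period. For $t<\tau$, the matrices $S_t$ and $D_t$ therefore differ from $D_0$ only at critical pairs, and there by at most $1$. By (c), both $\|S_t-D_0\|_{\rm row}$ and $\|D_t-D_0\|_{\rm row}$ are at most $5\sqrt{Qh}$. Lemma 3.2 and (b) now give
$$\begin{aligned}\|K(S_t,D_t)-\Sigma\|&\le\|K(S_t-D_0,D_t)\|+\|K(D_0,D_t-D_0)\|+\|K(D_0,D_0)-\Sigma\|\\&\le10\sqrt{Qh}+h\le11\sqrt{Qh}\le\frac{11}{32Q}.\end{aligned}$$
Take norms in (3.4) and sum over $t<\tau$. With $\|M\|\le1$, (a) and (3.5), we obtain
$$\|x_\tau-\tilde x_\tau\|\le\frac\zeta8+\frac{11}{32Q}\,Q\zeta<\frac\zeta2 .\qquad∎$$

## 4. The proof of Theorem 2.1

We work on the event of Lemma 3.3, so the rest of the argument is deterministic. Since $i^{-q/2}=(i^{-(p+q)})^s$, condition (2.1) implies
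$$a\lambda_i^s\le\alpha_i\le b\lambda_i^s,\qquad a:=\frac{b_A^{1/2}}{(B_AB_\Sigma)^s},\quad b:=\frac{B_A^{1/2}}{(b_Ab_\Sigma)^s}.\tag{4.1}$$
In this notation, $T_*=\frac\mu e\,b^{1/s}(2\rho/\zeta)^{1/\mu}$ and $\Gamma=(\mu/e)^s\,b/a$.

Next, $(I-A\Sigma A^\top)^\tau y=AM^\tau x^\dagger$. Hence (3.2) shows that, at every time $\tau$ at which (3.3) holds,
$$\big|\,\|r_\tau\|-\|AM^\tau x^\dagger\|\,\big|\le\epsilon+\zeta/2.\tag{4.2}$$

**Step 1: We have $\tau_{\rm dp}\le\lceil T_*\rceil$, and (3.3) holds at $\tau_{\rm dp}$.** If $N<\frac12$, then (a) gives $\|r_0\|\le\zeta/8+\zeta/2<L\epsilon$. Thus $\tau_{\rm dp}=0$, and (3.3) at time $0$ follows from (a).

If $N\ge\frac12$, the minimum in (2.2) equals its second entry, so Proposition 3.4 gives (3.3) up to time $T$. At $\tau=\lceil T_*\rceil\le T$, the source condition and (4.1) yield
$$\|AM^\tau x^\dagger\|\le\rho\max_i\alpha_i^{1+\nu}(1-\lambda_i)^\tau\le\rho\, b^{1+\nu}\max_{\lambda\ge0}\lambda^\mu e^{-\tau\lambda}=\rho\, b^{1+\nu}\Big(\frac{\mu}{e\tau}\Big)^\mu=\frac\zeta2\Big(\frac{T_*}{\tau}\Big)^\mu\le\frac\zeta2 .$$
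By (4.2), $\|r_\tau\|\le\epsilon+\zeta=L\epsilon$, so the iteration has stopped by this time.

**Step 2: The error at the stopping index.** Now let $\tau=\tau_{\rm dp}$ and $W:=\sum_{t<\tau}M^t\Sigma A^\top$. Then $\tilde x_\tau=Wy^\epsilon$ and $WA=I-M^\tau$. Together with (3.3), this gives
$$\|x_\tau-x^\dagger\|\le\zeta/2+\|M^\tau x^\dagger\|+\epsilon\|W\|.\tag{4.3}$$

We first bound the second term. The stopping rule and (4.2) imply
$$\|AM^\tau x^\dagger\|\le L\epsilon+\epsilon+\zeta/2\le2L\epsilon.\tag{4.4}$$
By the source condition, $M^\tau x^\dagger=\sum_i\alpha_i^\nu f_iw_i$ with $\sum_if_i^2\le\rho^2$. Hölder's inequality gives
$$\|M^\tau x^\dagger\|\le\Big(\sum_i\alpha_i^{2\nu+2}f_i^2\Big)^{\frac{\nu}{2(1+\nu)}}\Big(\sum_if_i^2\Big)^{\frac1{2(1+\nu)}}\le(2L\epsilon)^{\frac\nu{1+\nu}}\rho^{\frac1{1+\nu}}.$$

For the third term, $WW^\top$ is diagonal in the basis $(w_i)$, and summing a geometric series shows that $\|W\|=\max_i\,(1-(1-\lambda_i)^\tau)/\alpha_i$. Since $\tau\le T_*+1$ and $0<s<1$,
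$$1-(1-\lambda_i)^\tau\le\min(1,\tau\lambda_i)\le\lambda_i+(T_*\lambda_i)^s .$$
Using $\lambda_i\le\alpha_i$ and (4.1), we get
$$\epsilon\|W\|\le\epsilon+\frac{\epsilon\,T_*^s}{a}=\epsilon+\Gamma\Big(\frac2{L-1}\Big)^{\frac1{1+\nu}}\epsilon^{\frac\nu{1+\nu}}\rho^{\frac1{1+\nu}} .$$

Insert both bounds into (4.3). Since $\zeta/2+\epsilon\le L\epsilon\le\tilde L\epsilon$, the theorem follows. ∎

## 5. Concluding remarks

The network enters the convergence analysis only through the estimate (3.3). The margin $(L-1)\epsilon$ in the discrepancy principle absorbs this perturbation, and what remains is the classical Landweber argument. The proof does not use that $U$ is circulant or that $m=n$. It does use the common eigenbasis, both for $\|M\|\le1$ and in Section 4. The width is reduced from order $n\Lambda N^8T^{13}$ to order $n\Lambda N^6T^6$, which is still far above the widths used in practice.

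## Appendix A. The two corrections in Remark 2.2 are necessary

**The scale of the initialization.** Suppose that $\omega^2$, rather than $\omega$, equals $\zeta/(8\sqrt{8n\Lambda})$. Take $U=I$ and $A=\mathrm{diag}(1/i)$, so that $\Sigma=I/2$. Then (2.1) holds with $q=2$, $b_A=B_A=1$, $p=1/\log n$, $b_\Sigma=1/2$ and $B_\Sigma=e/2$. Fix $L,\nu,\delta,\epsilon$ and $\rho\le\zeta/2$, and let $n\to\infty$ with admissible widths $k\ge n$. The asserted error bound stays bounded, while $\omega\to0$ and $n\omega^2\to\infty$.

The entries of $x_0/\omega$ are independent and identically distributed, with second moment at most $1/2$. By the central limit theorem, their law tends to a nondegenerate Gaussian. Hence $\mathbb E\|Ax_0\|^2\le\omega^2\to0$, whereas $\|x_0\|\to\infty$ in probability. Since $\|y^\epsilon\|\le L\epsilon-\zeta/2$, we have $\tau_{\rm dp}=0$ with probability tending to one. The error is then at least $\|x_0\|-\rho$, which violates the bound.

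**The factor $\rho$ in the constant.** Let $n=2$, and let $U$ have rows $(1-t,t)$ and $(t,1-t)$ with $0<t<\frac12$. By (3.1), $\Sigma$ is positive definite and tends to a rank-one matrix as $t\to\frac12$. Label its eigenvectors so that $\alpha:=\sigma_1/\sigma_2\to0$, and put $A=w_1w_1^\top+\alpha w_2w_2^\top$. Then (2.1) holds with suitable constants, and $\lambda_1=\lambda_2$. Consequently $\tilde x_\tau=\theta_\tau A^{-1}y^\epsilon$ with $\theta_\tau=1-(1-\lambda_1)^\tau$.

Take $\rho=4L\epsilon$, $x^\dagger=\rho w_1$, $y^\epsilon=\rho w_1+\epsilon w_2$ and $\delta<\frac16$. With probability at least $1-2\delta$, (4.4) forces $\theta_{\tau_{\rm dp}}\ge\frac12$, and then (3.3) gives
$$\|x_{\tau_{\rm dp}}-x^\dagger\|\ge\Big(\frac1{2\alpha}-\frac{L-1}2\Big)\epsilon .$$
If $\tilde L$ has the numerator $4\rho$, the asserted bound divided by $\epsilon$ converges, as $\epsilon\to0$, to a number depending only on $L$ and $\nu$. It therefore fails for this $x^\dagger$ when first $\alpha$ and then $\epsilon$ are chosen small enough.

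## References

[1] S. Arora, S. S. Du, W. Hu, Z. Li and R. Wang, *Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks*, ICML, 2019.

[2] N. Buskulic, J. Fadili and Y. Quéau, *Convergence and recovery guarantees of unsupervised neural networks for inverse problems*, arXiv:2309.12128.

[3] S. S. Du, X. Zhai, B. Póczos and A. Singh, *Gradient descent provably optimizes over-parameterized neural networks*, ICLR, 2019; arXiv:1810.02054.

[4] H. W. Engl, M. Hanke and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, 1996.

[5] R. Heckel and M. Soltanolkotabi, *Denoising and regularization via exploiting the structural bias of convolutional generators*, ICLR, 2020; arXiv:1910.14634.

[6] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963), pp. 13–30.

[7] T. Jahn and B. Jin, *Early stopping of untrained convolutional neural networks*, arXiv:2402.04610, 2024.

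[8] Y. Li and Y. Liang, *Learning overparameterized neural networks via stochastic gradient descent on structured data*, NeurIPS, 2018.

[9] V. A. Morozov, *On the solution of functional equations by the method of regularization*, Soviet Math. Dokl., 7 (1966), pp. 414–417.

[10] A. Neubauer, *On Landweber iteration for nonlinear ill-posed problems in Hilbert scales*, Numer. Math., 85 (2000), pp. 309–328.

[11] M. Nguyen and N. Mücke, *A smoothed discrepancy principle for random feature methods and neural networks*, arXiv:2609.21017, 2026.

[12] S. Oymak, Z. Fabian, M. Li and M. Soltanolkotabi, *Generalization guarantees for neural networks via harnessing the low-rank structure of the Jacobian*, arXiv:1906.05392, 2019.

[13] S. Oymak and M. Soltanolkotabi, *Toward moderate overparameterization: global convergence guarantees for training shallow neural networks*, IEEE J. Sel. Areas Inf. Theory, 1 (2020), pp. 84–105.

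[14] D. Ulyanov, A. Vedaldi and V. Lempitsky, *Deep image prior*, CVPR, 2018.
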